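# Choosing the Sampling Size from the Data in Continuous Time Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The marginal density of a stationary process on $[0,T]$ can often be estimated from finitely many observations with mean integrated square error of order $1/T$. The number of observations required depends on the unknown smoothness $s$ of the density. We show that this number can be found from the data. We construct a sequential sampling rule which runs in real time and keeps the rate $1/T$ on a compact interval, under a Castellana–Leadbetter condition, for bounded densities of any positive smoothness. Suppose in addition that the increments and the conditional densities of the process have the same scaling exponent, as they do for standard elliptic diffusions. Then, on Besov balls, the rule takes $O(T^{1+1/(2s)})$ observations with a probability that can be brought close to one at the price of the constant in the risk. This order is optimal even when $s$ is known. The construction also gives honest $L_2$ confidence balls which, for these processes, adapt over an arbitrarily wide range of smoothness. Finally, we prove that such adaptation of the sampling size is impossible, in the minimax sense, if the instants are scheduled in advance or if the two exponents differ.

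## 1 Introduction

Let $(X_t,\ t\ge0)$ be a real strictly stationary process with marginal density $f$. We estimate $f$ on a compact interval, taken to be $[0,1]$, and write $\|\cdot\|$ for the norm of $L_2[0,1]$. Under a condition going back to Castellana and Leadbetter [CL], the whole trajectory on $[0,T]$ gives a squared error of order $1/T$, the *full rate*. Leblanc [Le] asked how many discrete observations achieve the same. For $f\in B^s_{p,q}$, $1\le p\le2$, $s>1/p$, she showed that a linear wavelet estimator needs no more than

$$n=T^{1+1/(2s')},\qquad s'=s-1/p+1/2. \tag{1}$$

This prescription cannot be followed unless $s$ is known. The simulations in [Le] suggest increasing $n$ until the error stops falling, but the error is not observed. An adaptive estimator makes good use of a given sample, but it does not tell us whether that sample is large enough.

To formulate the problem, call a *rule* any procedure, possibly randomized, which chooses instants $t_1,t_2,\dots\in[0,T]$ in the light of the values already observed, stops after $N$ observations and returns an estimator. We single out two kinds:

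- **prescheduled rules**: the sequence $(t_i)$ does not depend on the process, although $N$ may. Successive refinement of a deterministic or of a uniform random design is of this kind.
- **real-time rules**: the instants may depend on the observations, but $t_1\le t_2\le\cdots$.

Our main result is a real-time rule which keeps the full rate without knowing the smoothness. For a class of processes containing the diffusions of [Le], it takes only $O(T^{1+1/(2s)})$ observations with high probability. The reason is that, for these processes, *the bias of a wavelet estimator can be measured*, up to a constant factor and an error of order $T^{-1/2}$, from $T$ observations times a power of $\ln T$. In contrast, a prescheduled rule which keeps the full rate for smoothness $s_0$ must take of order $T^{1+1/(4s_0)}$ observations for some process of the class whose density is constant on $[0,1]$.

Sampling sizes for known smoothness were also studied by Bosq [Bo], Blanke and Pumo [BP], and Comte and Merlevède [CM]. Blanke [Bl] adapts the sampling step to the regularity of the trajectories. For diffusions observed on a regular grid, Amorino and Gloter [AG] prove that the threshold $T^{1+1/(2s)}$ is sharp for the pointwise risk, and they point out its dependence on the unknown $s$.

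In the classical nonparametric models, the corresponding questions have restrictive answers. Sharp sequential estimation with assigned risk adapts only over $s_0<s\le2s_0$ (Efromovich [Ef]). Honest confidence balls meet the same barrier at $2s_0$ (Robins and van der Vaart [RV], Bull and Nickl [BN]). We show that sequential sampling of a trajectory removes this barrier at the level of rates. The closest analogue we know is in property testing, where an oracle for conditional samples removes the dependence on the size of the domain [CRS]. Here no oracle is given. We build a substitute from point observations of one trajectory and check it on that same trajectory.

Sections 2 and 3 contain the assumptions and examples. The theorems are stated in Section 4 and proved in Section 5. Section 6 discusses their limits, and the Appendix collects the facts on wavelets.

## 2 Assumptions

The process is measurable and strictly stationary, and $\mathcal F_t=\sigma(X_v,\ v\le t)$. For $u>0$ the pair $(X_0,X_u)$ has a density $f_u$, and $g_u=f_u-f\otimes f$. We fix a wavelet basis $(\psi_{lk})$ of arbitrarily large regularity $r$. The Besov balls $F_{s,p}(L)$ are defined in the Appendix. Let $A\ge1$ and $0<s_0<r$.

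**C0**: $f\le A$ on $[0,1]$, and $f\in F_{s_0,2}(A)$.

**C1**: $\int_0^\infty|g_u(x,y)|\,du\le A$ for $(x,y)\in[0,1]^2$.

We write $\mathcal P=\mathcal P(s_0,A)$ for the class of processes satisfying **C0** and **C1**. These conditions suffice for all our guarantees on risk and coverage. To bound the sampling size and the radius of confidence balls we use a local condition, with $0<\alpha\le H<1$.

**R**$(\alpha,H)$: for $0<u\le1$, $t\ge0$, $x>0$ and every interval $I$,

$$P(|X_u-X_0|>xu^\alpha)\le Ae^{-x/A}, \tag{2}$$

$$P(X_{t+u}\in I\mid\mathcal F_t)\le Au^{-H}|I|. \tag{3}$$

The corresponding subclass of $\mathcal P$ is $\mathcal P_{\alpha,H}$. We call a process *regular* if it belongs to $\mathcal P_{H,H}$ for some $H$. Equality of the two exponents expresses the link between path regularity and transition densities which is suggested in the Remark in Section 4 of [Le].

A pair $(s,p)$ is *admissible* if $0<s<r$ and either $p=2$, or $1\le p<2$ and $s>1/p$.

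## 3 Examples

*Diffusions.* Consider the stationary solution of $dX_t=b(X_t)dt+\sigma(X_t)dW_t$. Suppose that $\sigma$ is Hölder continuous and lies between two positive constants, that $|b(x)-b(y)|\le C(1\vee|x-y|)$, and that $xb(x)\le-c|x|$ for large $|x|$. This covers conditions D1–D2 of [Le] and the four equations simulated there. Such a process is regular with $H=1/2$.

Indeed, $f$ is proportional to $\sigma^{-2}\exp(2\int_0^x b/\sigma^2)$, so it is locally Hölder and has exponential tails. This gives **C0**, and (2) follows by bounding the drift integral and the martingale separately. By Theorem 1.2 of [MPZ], the transition density is positive and continuous, with $p_u\le Cu^{-1/2}$ for $u\le1$. This is (3). A Lyapunov function equal to $e^{c'|x|}$ for large $|x|$ gives exponential convergence in total variation, uniformly for starting points in $[0,1]$ (see [MT]). Since $p_1$ is bounded, $|g_u|$ then decays exponentially on $[0,1]^2$, and **C1** follows.

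*Other exponents.* For $0<H<1$ put $k(v)=v^{H-1/2}(1-v)1_{\{0<v<1\}}$ and

$$Z^0_t=\int k(t-v)\,dW_v. \tag{4}$$

Values at distance at least one are independent. For $u\le1$, the conditional variance of $Z^0_{t+u}$ given the past of $W$ is $\int_0^uk^2\ge cu^{2H}$. Since $|k'(v)|\le Cv^{H-3/2}$, we also have $E(Z_u^0-Z_0^0)^2\le Cu^{2H}$. Thus $Z^0$ and its images under bi-Lipschitz maps satisfy **C1** and **R**$(H,H)$.

## 4 Main Results

In Theorems 1–3, the numbers $m,n,T$ exceed a bound depending only on the basis. Constants $C$ depend only on the basis and on those of $s_0,A,H,s,p,L$ which occur in the assertion.

For an integer $m$ put $J=\lceil\ln^2m\rceil$. For a sequence $\lambda=(\lambda_l)_{l<J}$ in $[0,\infty]$ define

$$R(f,\lambda)=\sum_{l<J}\sum_k\min\big(\langle f,\psi_{lk}\rangle^2,\lambda_l^2\big).$$

Take $\lambda_l=0$ for $l<j$ and $\lambda_l=\infty$ otherwise. Then $R$ is, up to $C/m$, the squared bias of the linear estimator of resolution $j$. Other choices describe the bias caused by thresholding.

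**Theorem 1** *There is a real-time procedure on $[0,m+1]$, depending only on $m$ and the basis, which takes at most $Cm\ln^{46}m$ observations and then either abstains or returns a function $\hat R\ge0$. It has the following properties.*

*(i) For each process in $\mathcal P$ there is a random variable $\Xi\ge0$ with $E\,\Xi\le C/m$ such that, unless the procedure abstains,*

$$\tfrac1{64}R(f,\lambda)-\Xi\ \le\ \hat R(\lambda)\ \le\ 24R(f,\lambda)+\Xi\qquad\text{for all }\lambda. \tag{5}$$

*(ii) For each $H\in(0,1)$ and each process in $\mathcal P_{H,H}$, it abstains with probability at most $C/m$.*

We call this procedure the *pilot*. It determines the sampling size in our main theorem.

**Theorem 2** *For each $\kappa\ge1$ there is a real-time rule, depending only on $T$, $\kappa$ and the basis, whose estimator $f^*$ and size $N$ satisfy the following.*

*(i) For all $s_0,A$ and every process in $\mathcal P(s_0,A)$,*
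$$E\|f^*-f\|^2\le C\kappa/T .$$

*(ii) If the process belongs to $\mathcal P_{H,H}$ and $f\in F_{s,p}(L)$ with $(s,p)$ admissible, then*
$$P\big(N>CT^{1+1/(2s)}\big)\le C(1/\kappa+1/T).$$

When the number of observations is imposed, we can report the accuracy attained.

**Theorem 3** *Given $s_0,A$ and $\delta\in(0,1)$, there is a real-time rule taking at most $n$ observations in $[0,T]$ and returning a ball of $L_2[0,1]$ which contains $f$ with probability at least $1-\delta$, for every process in $\mathcal P(s_0,A)$. Under the conditions of Theorem 2(ii), its radius $\hat r$ satisfies*

$$E\,\hat r^2\le \frac C\delta\Big(n^{-2s/(2s+1)}+\frac1T\Big).$$

The last theorem shows that the size in Theorem 2 is optimal. It also shows that we need both the dependence of the instants on the observations and the equality $\alpha=H$.

**Theorem 4** *Fix $H,\delta\in(0,1)$, $C_0>0$ and an admissible $(s,p)$ with $s\ge s_0$, and let $A$ be large enough. There is $c>0$ such that the following hold for all large $T$.*

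*(i) Suppose a rule has risk at most $C_0/T$ for all processes of $\mathcal P_{H,H}$ with $f\in F_{s,p}(A)$. Then, for one of these processes,*
$$P\big(N>cT^{1+1/(2s)}\big)\ge1-\delta.$$

*(ii) Suppose a prescheduled rule has risk at most $C_0/T$ on $\mathcal P_{H,H}$. Then, for a process of this class with $f$ constant on $[0,1]$,*
$$P\big(N>cT^{1+1/(4s_0)}\big)\ge1-\delta.$$

*(iii) Let $\alpha<H$, and suppose a rule has risk at most $C_0/T$ on $\mathcal P_{\alpha,H}$. Then, for a process of this class with $f$ constant on $[0,1]$,*
$$P\big(N>cT^{1+(1-\alpha/H)/(4s_0)}/\ln T\big)\ge1-\delta.$$

**Remark:** The exponents in (ii) and (iii) tend to infinity as $s_0\to0$, whereas the rule of Theorem 2 does not involve $s_0$ at all. In Theorem 4 the rules may go back in time. For $p<2$ the size in Theorem 2 is smaller than (1), which is the familiar gain from thresholding [DJKP].

## 5 Proofs

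A *cell* is a dyadic interval $\Delta\subset[0,1)$ of length $2^{-J}$. For a time interval $I$, let $\mu_I$ be the occupation measure of $X$ on $I$, normalized to mass one. Let $\ell_I$ be its histogram, equal to $2^J\mu_I(\Delta)$ on $\Delta$. Write $\beta_{lk}=\langle f,\psi_{lk}\rangle$.

By **C1**, $\operatorname{Var}\int e\,d\mu_I\le2A\|e\|_1^2/|I|$ for bounded $e$ supported in $[0,1]$. Apply this to the normalized indicators of the cells and to the scaling functions of level $J$, and use (14) of the Appendix. For $|I|\ge m$ we obtain

$$E\|\ell_I-f\|^2+E\sum_{l<J,k}\Big(\int\psi_{lk}\,d\mu_I-\beta_{lk}\Big)^2+\sum_{l\ge J,k}\beta_{lk}^2\le\frac Cm. \tag{6}$$

### 5.1 Proofs of Theorems 2 and 3

Take $n$ independent uniform instants in $[T/2,T]$, observed in increasing order, and let $\tilde\beta_{lk}$ be the empirical coefficients. For $0\le j\le J$ with $2^j\le n$, define $\lambda(j,n)$ by

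$$\lambda_l=0\ \text{ if } l<j,\qquad \lambda_l=\sqrt{2^{l-j}/n}\ \text{ if } 2^j\le2^l\le n,\qquad\lambda_l=\infty\ \text{ if }2^l>n.$$

Thresholds which grow with the level were used by Delyon and Juditsky [DJ]. With $\eta(x,\lambda)=\operatorname{sign}(x)(|x|-\lambda)_+$, put

$$\tilde f_{j,n}=\sum_{l<J,k}\eta(\tilde\beta_{lk},\lambda_l)\psi_{lk}.$$

**Proposition 1** *Let the process belong to $\mathcal P$, and let $m\le T/2$. There is a function $\Xi'\ge0$ of the trajectory, with $E\,\Xi'\le C/m$, such that for all $j,n$ as above,*

$$E\big(\|\tilde f_{j,n}-f\|^2\mid X\big)\le C\big(R(f,\lambda(j,n))+2^j/n\big)+\Xi'. \tag{7}$$

*If $f\in F_{s,p}(L)$ with $(s,p)$ admissible, then*

$$R(f,\lambda(j,n))\le C\big((2^j/n)^{1-p/2}2^{-jsp}+1/n\big). \tag{8}$$

**Proof of Theorem 2:** Run the pilot with $m=\lfloor T/2\rfloor-1$. Put $n_j=m2^j$ and $\lambda^j=\lambda(j,n_j)$. Let $\hat j$ be the first $j<J$ with $\hat R(\lambda^j)\le\kappa/m$. If there is none, or if the pilot abstains, set $\hat j=J$. Return $f^*=\tilde f_{\hat j,n_{\hat j}}$, using fresh instants.

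Since $R(f,\lambda^J)=0$, (5) gives $R(f,\lambda^{\hat j})\le64(\kappa/m+\Xi)$ in every case. Applying (7) conditionally on the trajectory and the pilot proves (i).

Let $j^*$ be the first $j$ with $R(f,\lambda^j)\le1/m$. If $\hat j>j^*$, then either the pilot abstains or $24+m\Xi>\kappa$. This has probability at most $C/m+C/\kappa$. By (8),
$$mR(f,\lambda^j)\le C\big((m2^{-2js})^{p/2}+2^{-j}\big),$$
so $2^{j^*}\le Cm^{1/(2s)}$. As $N\le Cm\ln^{46}m+m2^{\hat j}$, (ii) follows. ∎

**Proof of Theorem 3:** Run the pilot with $m=\min(\lfloor T/2\rfloor-1,\lfloor n/\ln^{47}n\rfloor)$. It takes at most $n/2$ observations. If it abstains, return the ball with centre $0$ and radius $\sqrt A$, which contains $f$.

Otherwise put $n'=\lfloor n/2\rfloor$, let $\hat j$ minimize $\hat R(\lambda(j,n'))+2^j/n'+1/m$, and call the minimum $\hat V$. By (5), (7) and $\hat V\ge1/m$,
$$E\big(\|\tilde f_{\hat j,n'}-f\|^2/\hat V;\ \text{no abstention}\big)\le C+Cm\,E(\Xi+\Xi')\le C_1,$$
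where $C_1$ depends only on $s_0$, $A$ and the basis. By Markov's inequality, the centre $\tilde f_{\hat j,n'}$ and the squared radius $C_1\hat V/\delta$ give the required coverage. For the size, use Theorem 1 and (8) with $2^j\asymp\min(n^{1/(2s+1)},2^J)$, recalling that $R=0$ when $j=J$. ∎

**Proof of Proposition 1:** Let $I=[T/2,T]$, $\hat\beta_{lk}=\int\psi_{lk}\,d\mu_I$ and $e_{lk}=\tilde\beta_{lk}-\hat\beta_{lk}$. The function $\eta(\cdot,\lambda)$ is 1-Lipschitz, and $|\eta(\beta+e,\lambda)-\beta|\le\min(|\beta|,2\lambda)$ when $|e|\le\lambda$. Hence
$$|\eta(\tilde\beta_{lk},\lambda_l)-\beta_{lk}|\le|\hat\beta_{lk}-\beta_{lk}|+\min(|\beta_{lk}|,2\lambda_l)+(|e_{lk}|-\lambda_l)_+ .$$
In view of (6), only the last term remains to be treated, and only for $2^l\le n$.

Let $v_{lk}=\mu_I(S_{lk})/|S_{lk}|$, where $S_{lk}$ is the supporting interval of the Appendix. Then $E(e_{lk}^2\mid X)\le Cv_{lk}/n$.

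If $v_{lk}>2A$, then $v_{lk}$ exceeds the mean of $f$ on $S_{lk}$ by at least $v_{lk}/2\ge1$. Therefore $v_{lk}\le C2^l\int_{S_{lk}}(\ell_I-f)^2$. These indices contribute at most
$$C\sum_{2^l\le n}2^ln^{-1}\|\ell_I-f\|^2\le C\|\ell_I-f\|^2,$$
which we include in $\Xi'$.

Among the other indices, those with $l<j$ contribute at most $C2^j/n$. For $l\ge j$, Rosenthal's inequality gives $E(e_{lk}^6\mid X)\le C(n^{-3}+4^ln^{-5})\le Cn^{-3}$. Thus
$$E\big((|e_{lk}|-\lambda_l)_+^2\mid X\big)\le\lambda_l^{-4}E(e_{lk}^6\mid X)\le C4^{j-l}/n .$$
The sum over $k$ and $l$ is at most $C2^j/n$, which proves (7).

For $p=2$, (8) follows from $R\le\sum_{l\ge j,k}\beta_{lk}^2$. For $p<2$, the levels with $2^l>n$ contribute at most $Cn^{-2s'}\le C/n$. On the other levels, $\min(\beta^2,\lambda^2)\le|\beta|^p\lambda^{2-p}$ gives the bound $L^p\sum_{l\ge j}2^{-lps'}(2^{l-j}/n)^{1-p/2}$. This is a geometric series of ratio $2^{2-p-ps}<1$, and (8) follows. ∎

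### 5.2 Proof of Theorem 1

Put $B=J^5$. The construction is carried out in parallel for the $J^2$ exponents $a=1+i/J$, $1\le i\le J^2$. All auxiliary variables are drawn at time $0$, independently of $X$.

Fix $a$. Given $U\in[0,m]$, attach to each binary word $v$ of length $|v|\le J$ the instant
$$t_v=U+\sum_{i\le|v|}v_i2^{-ai}\in[0,m+1].$$
Words of length $J$ are *leaves*. Since $a>1$, the instants $t_v$ are nondecreasing in lexicographic order, with a word preceding its extensions.

Given a cell $\Delta$, call $v$ *near* if $\operatorname{dist}(X_{t_v},\Delta)\le J2^{-|v|}$, and *open* if all its proper prefixes are near. The empty word is open.

- A **probe** at $y\in\Delta$ draws $U$ uniformly and observes $X_{t_v}$ for the open words, in order. Its output $Y$ is the number of open leaves $w$ with $X_{t_w}\in\Delta$, truncated at $B$.
- An **audit** draws $U$ and a leaf $w$ uniformly, and observes $X_{t_v}$ for all prefixes $v$ of $w$, including $w$. It passes if $X_{t_w}\notin[0,1)$. Otherwise it takes for $\Delta$ the cell containing $X_{t_w}$ and continues the probe from $w$ onwards. It then passes if $w$ is open and fewer than $B$ open words follow $w$.

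The probe is a form of the splitting method [KH]. The leaves approximate a Cantor set of dimension $1/a$. For a regular process and $a\approx1/H$, their images fall a few to a cell and can be located from their prefixes. The audit tests whether a probe would have accounted for a typical instant.

Both can be run in real time. For the audit, note that each prefix of a word following $w$ either is a prefix of $w$ or follows $w$. Any number of probes and audits can therefore be merged into one real-time design.

For each $a$ we run $mJ^2$ audits, together with the probes specified below. We *reject* $a$, and abandon its probes and audits, as soon as an audit fails or a probe is found to have more than $B$ open words. Each probe or audit thus costs at most $2B$ observations. In the analysis, all outcomes are defined as if nothing had been abandoned. Put
$$\ell_a(y)=E(Y\mid X),\qquad q_a=P(\text{an audit fails}\mid X).$$

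A *reading* of $(l,k)$ draws $y$ uniformly in $S_{lk}$, runs a probe at $y$, and records $|K_l|^{1/2}|S_{lk}|\psi_{lk}(y)Y$. Its absolute value is at most $D=CB$, where $C$ depends only on the basis. Given $X$, its mean is $b_{lk}=|K_l|^{1/2}\langle\ell_a,\psi_{lk}\rangle$.

We allocate the readings by Levin's work investment strategy (see [Go]). Let $d_i=D2^{-i}$ for $0\le i\le i_1$, where $i_1$ is the first index with $d_{i_1}^2\le1/(mJ)$. For large $m$ we have $i_1<J$. For every $l<J$ and $i\le i_1$, draw $M_i=\lceil mJ^3d_i^2\rceil$ independent uniform indices $k\in K_l$. For each of them, average $4^iJ$ independent readings. Let $\hat p_{li}$ be the proportion of these averages whose absolute value exceeds $d_i$, and set

$$\hat R_a(\lambda)=\sum_{l<J}\ \sum_{i:\ d_i\le|K_l|^{1/2}\lambda_l}d_i^2\,\hat p_{li}.$$

The pilot returns $\hat R=\hat R_{\hat a}$, where $\hat a$ is the smallest exponent not rejected. It abstains if there is none. There are at most $2mJ^6D^2$ readings for each exponent, so the total number of observations is at most $CmJ^{23}$.

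We use three lemmas.

**Lemma 1** *Let $f\le A$ on $[0,1]$ and put $\ell=(1+1/m)\,\ell_{[0,m+1]}$. For every trajectory and every $a$,*
$$\|\ell_a-f\|^2\le4A(q_a+1/m)+4\|\ell-f\|^2 .$$

**Lemma 2** *For every trajectory, outside an event $\mathcal B$ of conditional probability at most $CmJ^{18}e^{-J/8}$, we have for all $a$ and $\lambda$*
$$\tfrac1{32}R(\ell_a,\lambda)-2/m\le\hat R_a(\lambda)\le12R(\ell_a,\lambda)+1/m .$$

**Lemma 3** *Under* **R**$(H,H)$, *an exponent $a\in[1/H,\,1/H+1/J]$ is rejected with probability at most $C/m$.*

**Proof of Lemma 1:** For $y\in\Delta$, let $\ell_a^+(y)$ be the mean over $U$ of the number of all leaves $w$ with $X_{t_w}\in\Delta$. Each $t_w$ is uniform on a subinterval of $[0,m+1]$ of length $m$. Therefore
$$0\le\ell_a\le\ell_a^+\le\ell,\qquad\int_0^1(\ell-\ell_a^+)\le1/m .$$

Fix $U$ and $\Delta$. A leaf with $X_{t_w}\in\Delta$ whose audit passes is open, and it is among the last $B$ open words. The number of such leaves is thus at most the output $Y$ of the probe. Sum over $\Delta$, average over $U$ and divide by $2^J$. This gives $\int_0^1(\ell_a^+-\ell_a)\le q_a$.

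The function $d=\ell-\ell_a$ therefore satisfies $\int d\le q_a+1/m$ and $0\le d\le A+|\ell-f|$. It follows that $d^2\le Ad+d^2/2+(\ell-f)^2/2$, so
$$\|d\|^2\le2A(q_a+1/m)+\|\ell-f\|^2.$$
We conclude with $\|\ell_a-f\|^2\le2\|d\|^2+2\|\ell-f\|^2$. ∎

**Proof of Lemma 2:** By Hoeffding's inequality, an average of $4^iJ$ readings differs from $b_{lk}$ by more than $d_i/2$ with probability at most $2e^{-J/8}$. Let $p_l(d)$ be the proportion of $k\in K_l$ with $|b_{lk}|>d$. If no such deviation occurs, $M_i\hat p_{li}$ lies between two binomial variables with $M_i$ trials and parameters $p_l(2d_i)$ and $p_l(d_i/2)$.

For a binomial variable $S$, Markov's inequality applied to $2^{\pm S}$ gives
$$P(S>2ES+J)\le2^{-J},\qquad P(S<ES/2-J)\le2^{-J}.$$
So, outside an event of the stated probability, for all $a,l,i$,

$$\tfrac12p_l(2d_i)-J/M_i\le\hat p_{li}\le2p_l(d_i/2)+J/M_i . \tag{9}$$

Let $|b|\le D$, $\vartheta\in[0,\infty]$ and $x=\min(|b|,\vartheta)$. Then
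$$\sum_{i:\,d_i\le\vartheta}d_i^21_{\{|b|>d_i/2\}}\le6x^2,\qquad\sum_{i:\,d_i\le\vartheta}d_i^21_{\{|b|>2d_i\}}\ge\frac{x^2}{16}-d_{i_1}^2 .$$
The first sum contains only terms with $d_i\le2x$. The second inequality is trivial if $x\le2d_{i_1}$, and otherwise some $d_i$ lies in $[x/4,x/2)$.

Take $b=b_{lk}$ and $\vartheta=|K_l|^{1/2}\lambda_l$. Averaging $x^2$ over $k$ and summing over $l$ gives $R(\ell_a,\lambda)$. The lemma now follows from (9), since $\sum_{l,i}d_i^2J/M_i\le1/m$ and $Jd_{i_1}^2\le1/m$. ∎

**Proof of Lemma 3:** We may assume that $m$ is large, and we condition on $U$. Let $v<v'$ be words of the same length $j$ which first differ at position $i$. Then
$$1\ge t_{v'}-t_v\ge2^{-ai}\big(1-(2^a-1)^{-1}\big)\ge c2^{-ai},$$
where $c>0$ because $H<1$.

Fix a cell. A word of length $j$ is near when the process lies in a given interval of length at most $3J2^{-j}$. For given $v$ and $i$ there are at most $2^{j-i}$ words $v'$, and $2^{aHi}\le2^{i+1}$. By (3),

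$$E\big(\#\{v'>v:\ |v'|=j,\ v'\text{ near}\}\mid\mathcal F_{t_v}\big)\le C\sum_{i\le j}2^{j-i}\,2^i\,J2^{-j}\le\Gamma,$$

where $\Gamma$ is an integer of order $J^2$.

We iterate this bound, as in Khas'minskii's lemma. Each time a near word is met, the conditional probability of meeting at least $2\Gamma$ more is at most $1/2$. So there are more than $6\Gamma J$ near words of length $j$ with probability at most $2^{-3J}$. Take a union bound over the cells and over $j<J$. With probability at least $1-J2^{-2J}$, *every* cell has at most $1+12\Gamma J^2\le B$ open words.

Next, if $v$ is a prefix of a leaf $w$, then $t_w-t_v\le2^{-|v|/H}$. By (2), the probability that $w$ is not open for the cell containing $X_{t_w}$ is at most $JAe^{-J/A}$.

A given probe or audit therefore causes rejection with probability at most $Ce^{-cJ}$. There are at most $CmJ^{16}$ of them, and $J\ge\ln^2m$. ∎

We can now finish the proof of Theorem 1. All audits of $\hat a$ pass, so

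$$E(q_{\hat a};\ \text{no abstention})\le E\sum_aq_a(1-q_a)^{mJ^2}\le1/m . \tag{10}$$

Let $\Xi=0$ in case of abstention, and otherwise
$$\Xi=24\|\ell_{\hat a}-f\|^2+2/m+(A+2JD^2)1_{\mathcal B}.$$
Lemmas 1 and 2, together with (6) and (10), give $E\,\Xi\le C/m$. Outside $\mathcal B$, (5) follows from Lemma 2 and the inequality $R(g,\lambda)\le2R(g',\lambda)+2\|g-g'\|^2$. On $\mathcal B$ it holds because $R(f,\lambda)\le A$ and $\hat R\le2JD^2$. This proves (i). For large $m$ one of our exponents lies in $[1/H,1/H+1/J]$, so Lemma 3 gives (ii). ∎

### 5.3 Proof of Theorem 4

Fix a nonzero $\Psi\in C_c^\infty(0,1)$ with $|\Psi'|\le1/2$. Let $0<\varepsilon\le1/2$, let $1/h$ be a large integer, and put $\Theta=\{-1,1\}^{1/h}$.

**Proposition 2** *Let $0<\alpha\le H<1$. There are stationary laws $P_\theta$, $\theta\in\Theta\cup\{0\}$, and $Q$ which satisfy* **C1** *and* **R**$(\alpha,H)$ *with a constant depending only on $H$. On $[0,1]$, the density under $P_\theta$ is*

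$$f_\theta(x)=\tfrac14+\gamma\varepsilon\sum_{k=0}^{1/h-1}\theta_k\Psi'(x/h-k), \tag{11}$$

*with an absolute constant $\gamma>0$, and the density under $Q$ is $f_0=1/4$.*

*Let $\bar P$ be the uniform mixture over $\Theta$. Consider the first $n$ observations of a rule, together with its auxiliary randomness.*

*(a) Every estimator $\tilde\theta\in\Theta$ satisfies $\bar E(h\langle\tilde\theta,\theta\rangle)^2\le h(4n\varepsilon^2+1)$.*

*(b) If the rule is prescheduled, the total variation distance between the laws of the data under $\bar P$ and $Q$ is at most $Cn\varepsilon^2h^{1/2}$.*

*(c) For any rule, the distance between the laws under $\bar P$ and $P_0$ is at most*
$$Cn\varepsilon^2h^{(1-\alpha/H)/2}\ln T+CTh^{-1/H}e^{-c\ln^2T}.$$

**Proof of Theorem 4:** For $\theta\in\Theta$ we have $\|f_\theta-f_0\|=\gamma'\varepsilon$, where $\gamma'=\gamma\|\Psi'\|$. Choose $\varepsilon^2=C_1/T$, with $C_1$ so large that a risk of at most $C_0/T$ implies
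$$P(\|\hat f-f\|\ge\gamma'\varepsilon/2)\le\delta/3.$$
Take $1/h=\lfloor\varepsilon^{-1/s}\rfloor$ in (i), and $1/h=\lfloor\varepsilon^{-1/s_0}\rfloor$ in (ii) and (iii). Take $\alpha=H$ in (i) and (ii). The $f_\theta$ then lie in a fixed Hölder ball of order $s$, respectively $s_0$, so all the laws belong to the required classes.

For (i), on $\{N\le n\}$ let $\tilde\theta$ minimize $\|\hat f-f_\theta\|$ over $\Theta$. If $\|\hat f-f_\theta\|<\gamma'\varepsilon/2$, then $\|f_{\tilde\theta}-f_\theta\|<\gamma'\varepsilon$, which means $h\langle\tilde\theta,\theta\rangle>1/2$. By (a),
$$\bar P(N\le n)\le\delta/3+4h(4n\varepsilon^2+1).$$
This is at most $\delta$ when $n$ is a small multiple of $\varepsilon^{-2}h^{-1}$, so the same bound holds for some $P_\theta$.

For (ii) and (iii), the event $\{N\le n,\ \|\hat f-f_0\|<\gamma'\varepsilon/2\}$ has $\bar P$-probability at most $\delta/3$. For the values of $n$ in the statement, with $c$ small, the distances in (b) and (c) are at most $\delta/3$. Hence $Q(N\le n)\le\delta$, respectively $P_0(N\le n)\le\delta$. ∎

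**Proof of Proposition 2:**

*Construction.* Let $Z$ be a bi-Lipschitz image of the process (4) whose marginal density equals $1/4$ on $[-1,1]$. Put $\tau=h^{1/H}$ and $\rho=\tau^\alpha\ge h$. From a Poisson process of intensity $1/\tau$ on the line, keep the points $z_i$ which have no neighbour within distance $4\tau$. Let $\chi$ equal $1$ on $[-1,1]$, vanish outside $[-2,2]$, and be linear in between.

Attach to each $z_i$ an independent variable $V_i$, uniform on $[0,1]$, and *coins* $\xi_{ik}=\pm1$, one for each *bin* $[kh,(k+1)h)\subset[0,1)$. Define

$$\tilde Z_t=Z_t+\rho\sum_iV_i\,\chi\Big(\frac{t-z_i}\tau\Big),\qquad G_t(x)=x+h\sum_{i,k}\xi_{ik}\,\chi\Big(\frac{2(t-z_i)}\tau\Big)\Psi(x/h-k),$$

and $X_t=G_t^{-1}(\tilde Z_t)$. The map $G_t$ preserves each bin, and $1/2\le G_t'\le3/2$.

Under $P_\theta$ the coins are independent, with means $\varepsilon\theta_k$. Under $Q$ we draw $U$ uniformly in $[0,1]$ and independent uniform $\theta^{(b)}\in\Theta$, $b\in\mathbb Z$. The coin $\xi_{ik}$ then has mean $\varepsilon\theta_k^{(b)}$, where $b=\lfloor z_i+U\rfloor$ is its *block*. All these laws are stationary.

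Conditioning on everything except $W$ transfers (3) from $Z$ to $X$. Condition (2) follows from
$$|X_u-X_0|\le2|Z_u-Z_0|+C\rho\min(1,u/\tau)\le2|Z_u-Z_0|+Cu^\alpha .$$
Under the same conditioning, $X_t$ has density $G_t'/4$ on $[0,1]$. Taking expectations gives (11), and the density $1/4$ under $Q$.

For $u\ge2$ the variables $X_0$ and $X_u$ are independent. Under $Q$ this holds because they are independent given $U$, and their conditional laws do not depend on $U$. With (3) we get $|g_u|\le Cu^{-H}1_{\{u\le2\}}$, hence **C1**.

Let $\mathcal G$ be generated by $Z$, $(z_i)$, $(V_i)$, $U$ and the randomness of the rule. Given $\mathcal G$, the value $X_t$ depends on at most one coin: the coin $\xi_{ik}$ with $|t-z_i|<\tau$ and $\tilde Z_t$ in bin $k$.

*Proof of (a).* Under $\bar P$, reveal coins one at a time, each chosen using earlier coins and variables independent of $(\theta,\xi)$. The posterior of $\theta$ remains a product measure. Call its means $\hat\theta_k$. A coin $\xi$ of bin $k$ changes only $\hat\theta_k$, replacing it by $(\hat\theta_k+\varepsilon\xi)/(1+\varepsilon\xi\hat\theta_k)$. This is a martingale step of size at most $2\varepsilon$. So, after at most $\nu$ coins,

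$$\bar E\sum_k\hat\theta_k^2\le4\nu\varepsilon^2 . \tag{12}$$

The posterior second moment of $\langle\tilde\theta,\theta\rangle$ is at most $h^{-1}\sum_k\hat\theta_k^2+h^{-1}$, and (a) follows.

*Proof of (b).* We use Ingster's second moment method [IS]. Given $\mathcal G$, the set of coins seen is fixed. Let $n_{kb}$ of them belong to bin $k$ and block $b$. Write the law of this group, for coin means $\pm\varepsilon$, as $\bar p_{kb}(1\pm\phi_{kb})$. Comparison with the Hellinger distance gives
$$\omega_{kb}:=\int\phi_{kb}^2\,d\bar p_{kb}\le2\big(1-(1-\varepsilon^2)^{n_{kb}/2}\big)\le2n_{kb}\varepsilon^2 .$$
Under $Q$ the groups are independent with laws $\bar p_{kb}$. The conditional second moment of $d\bar P/dQ$ for these coins is therefore

$$\prod_k\frac12\Big(\prod_b(1+\omega_{kb})+\prod_b(1-\omega_{kb})\Big)\le\prod_k\prod_{b<b'}(1+\omega_{kb}\omega_{kb'})\le e^{4\varepsilon^4\Lambda}. \tag{13}$$

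Here $\Lambda$ counts the pairs of instants which see coins of the same bin and of different blocks. The first inequality holds because every set of even size can be split into pairs.

Consider two instants $t$ and $t+u$. Their blocks can differ only if $[t+U-\tau,\,t+u+U+\tau]$ contains an integer, which has probability at most $\min(1,u+2\tau)$. Given everything except $W$, their bins agree with probability at most $\min(1,Ch(u\wedge1)^{-H})$. Since $\tau\le h$, the product of these bounds is at most $Ch$ for every $u\ge0$. Hence $E\Lambda\le Cn^2h$. By (13), the total variation distance is at most
$$E\min\Big(1,\sqrt{e^{4\varepsilon^4\Lambda}-1}\Big)\le C\varepsilon^2\sqrt{E\Lambda}\le Cn\varepsilon^2h^{1/2}.$$

*Proof of (c).* We bound the information for testing by the information for estimation, an idea also used in [ACLST]. Put $d=\lceil\ln T\rceil$. Let $\Omega_0$ be the event that $|Z_t-Z_{t'}|\le dh$ whenever $t,t'\in[-1,T+1]$ and $|t-t'|\le\tau$. Since $\tau^H=h$, Dudley's bound and Gaussian concentration, on $O(T/\tau)$ intervals of length $2\tau$, give $P(\Omega_0^c)\le CT\tau^{-1}e^{-cd^2}$.

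Reveal $Z$, $(z_i)$ and the randomness of the rule at the outset. On $\Omega_0$, when the rule first samples within $2\tau$ of $z_i$, reveal $V_i$. Reveal also the at most $2d+1$ coins $\xi_{ik}$ with
$$\big|k-\lfloor(Z_{z_i}+\rho V_i)/h\rfloor\big|\le d.$$
The revealed variables determine all the observations.

Given the past, $V_i$ is uniform under both $\bar P$ and $P_0$. A given $k$ is thus selected at that step with probability at most $(2d+1)h/\rho$. Its coin has conditional mean $\varepsilon\hat\theta_k$ under $\bar P$ and $0$ under $P_0$, so it adds at most $\varepsilon^2\hat\theta_k^2$ to the Kullback divergence. There are at most $n$ steps. By the chain rule and (12), the divergence between the laws of the revealed variables is at most
$$n\cdot\frac{(2d+1)h}\rho\cdot\varepsilon^2\cdot4n(2d+1)\varepsilon^2 .$$
Since $h/\rho=h^{1-\alpha/H}$, Pinsker's inequality gives (c). ∎

## 6 Comments

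- The results concern orders of magnitude. We have not tried to reduce the power of the logarithm in Theorem 1, and the pilot is not proposed as a practical algorithm in this form.
- The size in Theorem 2 is controlled in probability, not in expectation. On the exceptional event, or for a process which is not regular, the rule protects its risk by taking up to $CT2^J$ observations.
- Theorem 4 is a minimax statement. Its least favourable processes depend on $T$ and are not diffusions. We do not determine the best prescheduled rule when the process is known to be a diffusion.

## 7 Appendix: Wavelets and Besov balls

We use an orthonormal basis of $L_2[0,1]$ from [CDV], of class $C^r$ with $r\ge2$. We write it as $(\psi_{lk})$, $l\ge l_0$, $k\in K_l$, with the scaling functions placed at the first level. It has the following properties.

- $2^l\le|K_l|\le2^{l+1}$, $|\psi_{lk}|\le C2^{l/2}$ and $|\psi_{lk}'|\le C2^{3l/2}$.
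- $\psi_{lk}$ is supported in an interval $S_{lk}\subset[0,1]$ made of a bounded number of dyadic intervals of length $2^{-l}$. At each level these intervals have bounded overlap.
- The levels $l<J$ span the same space as $2^J$ orthonormal scaling functions, each of $L_1$ norm at most $C2^{-J/2}$.

With $s'$ as in (1), define
$$F_{s,p}(L)=\Big\{f:\ \sum_k|\langle f,\psi_{lk}\rangle|^p\le L^p2^{-lps'}\ \text{ for all }l\Big\}.$$
For $s<r$, any ball of $B^s_{p,q}$, and any Hölder ball of order $s$, is contained in such a set.

Let $\Pi f$ be the average of $f$ over each cell. By the Poincaré inequality, $\mathrm{Id}-\Pi$ has norm at most $C\min(1,2^{l-J})$ on the span of level $l$. Summing over the levels gives, for $f\in F_{s_0,2}(A)$ and $J\ge\ln^2m$,

$$\|f-\Pi f\|^2+\sum_{l\ge J,k}\beta_{lk}^2\le C2^{-J\min(2s_0,1)}\le C/m . \tag{14}$$
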